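\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dg}{\dagger}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}

\title{How Many Copies Entanglement Saves under Quantum Differential Privacy:\\ Tight Bounds for Local Measurements at High Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Sadeghi and Shi showed that a product mechanism can become more private against local measurements when its input is promised to be a pure state with entanglement entropy at least $s$. They proposed entanglement as a resource for private protocols. We determine what this resource is worth for learning. We work in their model, with local dimension $N$, a privacy budget $\eps\le1$ per copy, and an analyst who measures each copy locally. Let $\delta=\min\{1,\log N-s\}$. We prove that learning the input to small trace distance $\alpha$ takes
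\[
\Theta\Bigl(\frac{N^4}{\alpha^2}\Bigl(\delta+\frac1N\Bigr)\Bigl(\frac1{\eps^2}+\frac{\delta^2}{\eps^4}\Bigr)\Bigr)
\]
copies, with universal constants. The promise therefore saves only a constant factor until $s$ is within one nat of its maximum, and it saves a factor of order $N/\eps^2$ at the maximum. We also determine the non-adaptive rate. It can be larger by a factor of order $N$, and one round of feedback closes the gap. Our optimal mechanisms stay private on all states, including separable ones, whose marginals have entropy at least $s$. Finally, for $s<\log N$, every protocol that uses the promise can be simulated exactly by an adaptive protocol whose privacy does not need it, with $O((1-s/\log N)^{-4})$ times as many copies in expectation. The exponent $4$ cannot be lowered.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{dwork} limits how strongly the output of a randomized mechanism can depend on its input. In the local model every record is randomized before it is collected, and the price of privacy is the number of records needed to learn something~\cite{klnrs,djw}.

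In the quantum version~\cite{zhou,hirche}, a record is a state, a mechanism is a channel, and the adversary measures the output. Wang, Sadeghi and Shi~\cite{wss} studied records shared between two parties, each of dimension $N$. They restricted the input to
\[
\bH_s:=\{\psi \text{ pure on } \mathbb C^N\otimes\mathbb C^N:\ \mathbf E(\psi)\ge s\},\qquad 0\le s\le\log N,
\]
where the entanglement entropy $\mathbf E(\psi)$ is the von Neumann entropy of either marginal.

\begin{definition}[Entanglement-constrained privacy against local measurements~\cite{wss}]\label{def:eclm}
A product channel $\cE=\cE_A\otimes\cE_B$ is \emph{ECLM-$\eps$-QLDP} on $\bH_s$ if
\[
\Pr[\cM(\cE(\psi))\in T]\le e^{\eps}\Pr[\cM(\cE(\psi'))\in T]
\]
for all $\psi,\psi'\in\bH_s$, all finite product measurements $\cM=\cM_A\otimes\cM_B$, and all sets $T$ of outcomes.
\end{definition}

\subsection{Motivation: Privacy Enhancement vs Sample Complexity}

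The main result of~\cite{wss} concerns a fixed mechanism: its best privacy level is constant in $s$ up to a threshold and is smaller beyond it. That paper proposes using this effect to design private protocols for quantum communication and learning.

A designer faces a different optimization. The budget $\eps$ is fixed and the mechanism is free. A larger $s$ admits less noisy mechanisms, and the question is how many copies they save. Bounds for particular channels cannot answer this. It requires a lower bound against all mechanisms allowed by Definition~\ref{def:eclm}, and mechanisms that attain it. We provide both.

\begin{theorem}[Informal]\label{thm:main}
Let $N\ge2$, $0<\eps\le1$, and $\delta=\min\{1,\log N-s\}$. Suppose each copy of an unknown $\psi\in\bH_s$ passes through a product mechanism that is ECLM-$\eps$-QLDP on $\bH_s$ and is then measured locally.
\begin{itemize}
\item[(i)] \emph{(Tomography).} For $\alpha$ below a universal constant, the optimal numbers of copies for learning $\psi$ to trace distance $\alpha$, with and without adaptivity, are
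\[
n_{\rm ad}\asymp\frac{N^4}{\eps^4\alpha^2}\Bigl(\delta+\frac1N\Bigr)(\eps^2+\delta^2),
\qquad
n_{\rm na}\asymp\frac{N^4}{\eps^4\alpha^2}\Bigl[\Bigl(\delta+\frac1N\Bigr)\eps^2+\delta^2\Bigr].
\]
\item[(ii)] \emph{(Arbitrary tasks).} If $s<\log N$, every such protocol can be simulated exactly on $\bH_s$ by an adaptive protocol that is private on all inputs. The expected number of copies grows by a factor $O((1-s/\log N)^{-4})$. This is optimal whenever $s\le\log N-1$ and $\eps\le1-s/\log N$.
\end{itemize}
\end{theorem}

By part (ii), a promise of $99\%$ of the maximal entropy saves an adaptive analyst at most a constant factor, whatever the task. For tomography, part (i) says the same even for a promise of $\log N-1$. Within the last nat the saving grows rapidly, and it reaches order $N/\eps^2$. These statements are consistent with~\cite{wss}, whose threshold marks the point where a given mechanism begins to improve. Theorem~\ref{thm:main} shows where the improvement can exceed a constant factor.

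\subsection{Related Work}

The model is that of~\cite{wss}, and so is the reduction of privacy to extreme expectations of product operators, which extends a criterion of Guan~\cite{guan}. Sample complexity is not studied in~\cite{wss}. For a single system with unrestricted inputs, Guan~\cite{guan} and Nuradha, Bhalerao and Leditzky~\cite{nbl} found optimal fidelity--privacy tradeoffs, and private estimation of observables is treated in~\cite{nbl,xshi}. Butucea, Johannes and Stein~\cite{bjs1,bjs2} studied optimal state estimation with locally gentle measurements, which are closely tied to privacy~\cite{ar}. We know of no earlier sample complexity bounds under Definition~\ref{def:eclm} for $s>0$.

The closest classical work is that of Amorino and Gloter~\cite{ag} on componentwise local privacy. They showed that estimating a correlation between two separately privatized components costs a factor $\eps^{-4}$. Our rate at $s=0$ has this factor for the same reason. Trading an entropy promise for a cheaper protection mechanism is also the idea behind entropic security~\cite{ds}.

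Several of our tools are standard. The lower bound uses a Gaussian form of the van Trees argument~\cite{gl}, and Fisher information was applied to local privacy in~\cite{bco}. The estimators use medians of means over a net~\cite{lm}. Two-stage quantum estimation appears in~\cite{gm}. Simulation of a local randomizer by rejection sampling appears in~\cite{klnrs,jmnr}, and we make it exact here with the Bernoulli factory techniques of~\cite{np,huber}. The new ingredients are the inequalities of Theorem~\ref{thm:pair} and the mechanisms that match them.

\subsection{Paper Organization}

Section~\ref{sec:problem} defines the learning problem. Section~\ref{sec:main} states Theorems~\ref{thm:pair}--\ref{thm:sim}, and Section~\ref{sec:ex} gives two examples. Together they establish Theorem~\ref{thm:main}. Section~\ref{sec:con} concludes. All proofs are in the appendices.

\section{Problem Definition}\label{sec:problem}

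Logarithms are natural. We write $\tau=\Tr/N$ and $\|X\|_\nu=\tau(|X|^\nu)^{1/\nu}$, and $\|X\|$ is the operator norm. Vectors in $\mathbb R^N$ are identified with diagonal matrices. For a pure state $\psi=\ket\psi\!\bra\psi$ we put $\langle X\rangle_\psi=\Tr(\psi X)$. The trace distance is $\dist(\psi,\phi)=(1-|\langle\psi|\phi\rangle|^2)^{1/2}$. The letter $C$ and the symbols $O,\Omega,\asymp$ refer to universal constants.

\begin{assumption}
Throughout, $N\ge2$, $0\le s\le\log N$, and $0<\eps\le1$.
\end{assumption}

\subsection{Private Protocols on Entangled Quantum States}

\begin{definition}[Protocol]
An \emph{$(\eps,s)$-protocol} processes independent copies of an unknown state one at a time. For each copy it selects a product channel that is ECLM-$\eps$-QLDP on $\bH_s$, with any finite output dimensions, and a finite product measurement of the output. It records the outcome. The selections may depend on a public random seed and on earlier outcomes. The protocol is \emph{non-adaptive} if they do not depend on earlier outcomes. It \emph{learns} a set of states to accuracy $\alpha$ if, for each $\psi$ in the set, it outputs a pure state $\hat\psi$ with $\dist(\hat\psi,\psi)\le\alpha$ with probability at least $0.9$.
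\end{definition}

Our bounds are expressed through the following parameters:
\begin{gather*}
\Delta=\log N-s,\qquad \delta=\min\{1,\Delta\},\qquad \gamma=\frac{\Delta}{\log N},\qquad k=\max\{1,\lceil N\delta\rceil\},\qquad q=\frac kN,\\
V=\min\Bigl\{\frac{\eps^2}{q},\frac{\eps^4}{\delta^2}\Bigr\},\qquad
W=\frac1q\min\Bigl\{\eps^2,\frac{\eps^4}{\delta^2}\Bigr\}.
\end{gather*}
A fraction with denominator zero is $+\infty$. Note that $\max\{\delta,1/N\}\le q\le\min\{1,\delta+1/N\}$ and $V\le W\le N$.

\subsection{Local Measurements and Private Pairs}

Fix a mechanism and local POVMs $\{\cM_x\}$ and $\{\cM_y\}$. Put $\cK_x=\cE_A^\dg(\cM_x)$ and $\cK_y=\cE_B^\dg(\cM_y)$, and discard those that vanish. Then
\begin{equation}\label{eq:law}
\Pr[x,y\mid\psi]=\mu(x,y)\,\langle A\otimes B\rangle_\psi,\qquad
\mu(x,y)=\tau(\cK_x)\tau(\cK_y),\quad A=\frac{\cK_x}{\tau(\cK_x)},\quad B=\frac{\cK_y}{\tau(\cK_y)}.
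\end{equation}
Here $\mu$ is a probability distribution that does not depend on $\psi$.

\begin{definition}[Private pair]
Operators $A,B\succeq0$ with $\tau(A)=\tau(B)=1$ form an \emph{$(\eps,s)$-private pair} if $\langle A\otimes B\rangle_\psi\le e^\eps\langle A\otimes B\rangle_{\psi'}$ for all $\psi,\psi'\in\bH_s$.
\end{definition}

Every outcome of an $(\eps,s)$-protocol gives such a pair. We also use the maximally entangled states $\ket{\psi_U}=N^{-1/2}\sum_jU\ket j\otimes\ket j$, with $U$ unitary. They lie in every $\bH_s$. Writing $A=I+a$ and $B=I+b$, we have
\begin{equation}\label{eq:me}
\langle A\otimes B\rangle_{\psi_U}=1+\tau(aUb^TU^\dg).
\end{equation}

\subsection{The System Setup: Rationale for a Local Analyst}

As is usual in the local model, $\eps$ is a budget per copy, and the analyst is the party from whom each copy is protected. Definition~\ref{def:eclm} protects a copy against local measurements, so these are the measurements that we give the analyst. Joint measurements of the two outputs, or of the outputs of several copies, are outside the model, and our lower bounds make no claim about them.

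\section{Main Results}\label{sec:main}

We first bound the information carried by one outcome. We then derive lower bounds for tomography, match them, and turn to arbitrary tasks.

\subsection{The Information in a Private Outcome}

By~\eqref{eq:me}, the norm $\|aUb^T\|_2$ controls how sensitive an outcome is to a small change of $\psi_U$. Its square has Haar average $\|a\|_2^2\|b\|_2^2$.

\begin{theorem}[Constraints on Private Pairs]\label{thm:pair}
Let $(A,B)=(I+a,I+b)$ be an $(\eps,s)$-private pair. Then $e^{-\eps}\le\langle A\otimes B\rangle_\psi\le e^\eps$ on $\bH_s$, and:
\begin{itemize}
\item[(i)] \emph{(Size).} $\|a\|,\|b\|\le2\eps/\gamma$.
\item[(ii)] \emph{(Worst alignment).} $\|aUb^T\|_2^2\le CW$ for every unitary $U$.
\item[(iii)] \emph{(Random alignment).} $\|a\|_2^2\|b\|_2^2\le CV$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:pair}. An adaptive analyst can try to align the two mechanisms with the input, while a non-adaptive analyst cannot. This is why two rates appear.

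\subsection{Bounding the Sample Complexity}

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is a universal $\alpha_0>0$ such that the following holds for $0<\alpha\le\alpha_0$. An $(\eps,s)$-protocol that learns the maximally entangled states to accuracy $\alpha$ needs $\Omega(N^4/(W\alpha^2))$ copies. A non-adaptive one needs $\Omega(N^4/(V\alpha^2))$ copies.
\end{theorem}

\begin{theorem}[Matching Protocols]\label{thm:upper}
Let $0<\alpha\le1$.
\begin{itemize}
\item[(i)] \emph{(No feedback).} A non-adaptive $(\eps,s)$-protocol learns $\bH_s$ to accuracy $\alpha$ from $O(N^4/(V\alpha^2))$ copies.
\item[(ii)] \emph{(One round of feedback).} An $(\eps,s)$-protocol with at most two non-adaptive stages does so from $O(N^4/(W\alpha^2))$ copies.
\end{itemize}
All mechanisms used have classical outputs. They are $\eps$-private on the set of all states, pure or mixed, whose two marginals have entropy at least $s$.
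\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}. The adaptive protocol first finds small local subspaces, with projectors $P$ and $Q$, that are strongly correlated in $\psi$. It then estimates the rank-one operator $\ket\psi\!\bra\psi(P\otimes Q)$, whose range is spanned by $\ket\psi$. A high-entropy marginal cannot put much weight on a small subspace, so the mechanisms can probe these subspaces strongly and remain private. We do not optimize the running time of the classical post-processing.

\subsection{Removing the Promise for Arbitrary Tasks}

\begin{theorem}[Exact Simulation]\label{thm:sim}
Let $s<\log N$. For every $(\eps,s)$-protocol with $n$ copies there is an adaptive $(\eps,0)$-protocol with the following property. On each $\psi\in\bH_s$, it outputs a transcript with exactly the law of the original one, and it uses $O(\gamma^{-4}n)$ copies in expectation.
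\end{theorem}

The proof is in Appendix~\ref{app:sim}. Proposition~\ref{prop:test} below shows that the factor $\gamma^{-4}$ can be necessary.

\subsection{The Value of Entanglement for Private Learning}

Since $q\asymp\delta+1/N$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give Theorem~\ref{thm:main}(i). Theorem~\ref{thm:sim} and Proposition~\ref{prop:test} give part (ii).

At $s=0$ both tomography rates are $N^4/(\eps^4\alpha^2)$. The table shows the order of the factor saved relative to this baseline when $N\ge\eps^{-2}$, so that all regimes occur.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccccc}
Entropy deficit & $\Delta\ge1$ & $\eps\le\Delta\le1$ & $\eps^2\le\Delta\le\eps$ & $1/N\le\Delta\le\eps^2$ & $\Delta\le1/N$\\ \hline
Non-adaptive & $1$ & $\Delta^{-2}$ & $\Delta^{-2}$ & $\eps^{-2}\Delta^{-1}$ & $N\eps^{-2}$\\
Adaptive & $1$ & $\Delta^{-3}$ & $\eps^{-2}\Delta^{-1}$ & $\eps^{-2}\Delta^{-1}$ & $N\eps^{-2}$
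\end{tabular}
\end{center}
For smaller budgets feedback can matter even more. When $\eps\le\Delta=1/N$, it saves a factor of order $N$.

The theorems also identify the source of the saving. It does not come from having fewer states to learn, because Theorem~\ref{thm:lower} uses only maximally entangled inputs for every $s$. It comes from having fewer states to protect. Moreover, by Theorem~\ref{thm:upper}, protecting every state with marginal entropies at least $s$ costs only a constant factor more than protecting $\bH_s$. That larger set contains separable states. For tomography, then, the privacy value of the entanglement promise is that of the local entropy it guarantees, up to constants.

\section{Examples}\label{sec:ex}

\subsection{Identical Local Channels}

At $s=\log N$, the mechanism of Theorem~\ref{thm:upper}(i) is very asymmetric. One party measures weakly, and the other uses a channel whose unconstrained privacy level is $\log N-O(1)$. Some asymmetry is necessary.

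\begin{proposition}\label{prop:sym}
Let $0<\alpha\le\alpha_0$. A non-adaptive $(\eps,s)$-protocol that uses $\cE_A=\cE_B$ on each copy needs $\Omega(N^4/(\eps^2\alpha^2))$ copies to learn $\bH_s$ to accuracy $\alpha$. At $s=\log N$ this exceeds the optimum by a factor of order $N$.
\end{proposition}

\subsection{A Test That Attains the Simulation Bound}

A task that involves only a few Schmidt vectors can benefit from the promise earlier than tomography does. Let $S$ be the permutation matrix that exchanges $\ket1$ and $\ket2$.

\begin{proposition}\label{prop:test}
Let $\Delta\ge1$ and $\eps\le\gamma$. A non-adaptive $(\eps,s)$-protocol distinguishes $\psi_I$ from $\psi_S$, with error at most $0.1$, from $O(\gamma^4N^2/\eps^4)$ copies. Every $(\eps,0)$-protocol that does so uses $\Omega(N^2/\eps^4)$ copies in expectation on at least one of the two states.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:ex}.

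\section{Conclusion}\label{sec:con}

For budgets $\eps\le1$ and local single-copy measurements, we determined the sample complexity of tomography under entanglement-constrained privacy at every entanglement level, up to universal constants. We also bounded the saving for every other task. Entanglement can save a factor that grows linearly with the local dimension, but only when it is very close to maximal. The corresponding questions for large budgets, and for analysts with quantum memory, remain open.

\begin{thebibliography}{99}\small
\bibitem{dwork} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{klnrs} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput. 40, 2011.
\bibitem{djw} J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.
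\bibitem{zhou} L. Zhou, M. Ying. Differential privacy in quantum computation. CSF, 2017.
\bibitem{hirche} C. Hirche, C. Rouz\'e, D. Stilck Fran\c{c}a. Quantum differential privacy: an information theory perspective. IEEE Trans. Inf. Theory 69, 2023.
\bibitem{wss} X. Wang, P. Sadeghi, G. Shi. How entanglement reshapes the geometry of quantum differential privacy. arXiv:2601.19126.
\bibitem{guan} J. Guan. Optimal mechanisms for quantum local differential privacy. CCS, 2025.
\bibitem{nbl} T. Nuradha, S. Bhalerao, F. Leditzky. Privacy-utility tradeoffs with quantum local differential privacy. arXiv:2602.10510.
\bibitem{xshi} X. Shi. Quantum probabilistic local differential privacy: exact profiles, contraction, and private inference. arXiv:2607.06307.
\bibitem{bjs1} C. Butucea, J. Johannes, H. Stein. Sample-optimal learning of quantum states using gentle measurements. arXiv:2505.24587.
\bibitem{bjs2} C. Butucea, J. Johannes, H. Stein. Optimal estimation of high-dimensional quantum states using locally gentle measurements. arXiv:2607.24491.
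\bibitem{ar} S. Aaronson, G. Rothblum. Gentle measurement of quantum states and differential privacy. STOC, 2019.
\bibitem{ag} C. Amorino, A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416.
\bibitem{ds} Y. Dodis, A. Smith. Entropic security and the encryption of high entropy messages. TCC, 2005.
\bibitem{gl} R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. Bernoulli 1, 1995.
\bibitem{bco} L. Barnes, W.-N. Chen, A. \"Ozg\"ur. Fisher information under local differential privacy. IEEE J. Sel. Areas Inf. Theory 1, 2020.
\bibitem{lm} G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. Found. Comput. Math. 19, 2019.
\bibitem{gm} R. Gill, S. Massar. State estimation for large ensembles. Phys. Rev. A 61, 2000.
\bibitem{jmnr} M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. arXiv:1904.03564.
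\bibitem{np} \c{S}. Nacu, Y. Peres. Fast simulation of new coins from old. Ann. Appl. Probab. 15, 2005.
\bibitem{huber} M. Huber. Nearly optimal Bernoulli factories for linear functions. Combin. Probab. Comput. 25, 2016.
\end{thebibliography}

\appendix

\section{Notation Table}
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline
\textbf{Symbol} & \textbf{Description}\\ \hline
$\tau$, $\|\cdot\|_\nu$, $\|\cdot\|$ & Normalized trace, normalized Schatten norm, operator norm\\
$\Delta$, $\delta$, $\gamma$ & Entropy deficit $\log N-s$, its truncation at $1$, and $\Delta/\log N$\\
$k$, $q$ & Block size and relative block size, $q=k/N\asymp\delta+1/N$\\
$V$, $W$ & Information per copy without and with adaptivity\\
$\psi_U$ & Maximally entangled state associated with the unitary $U$\\
$\Lambda_s$ & Probability vectors in $\mathbb R^N$ with Shannon entropy $\mathbf H\ge s$\\ \hline
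\end{tabular}
\end{center}

\section{Technical Lemmas}

\begin{lemma}[Moments from entropy constraints]\label{lem:dual}
Let $\delta>0$. If $x\in\mathbb R^N$ satisfies $|\sum_i\lambda_ix_i|\le L$ for all $\lambda\in\Lambda_s$, then $\|x\|_2\le24L\delta^{-1/2}$ and $\|x\|_4\le24L\delta^{-3/4}$.
\end{lemma}

\begin{proof}
Let $\nu\in\{2,4/3\}$ and $\phi(u)=(1+u)\log(1+u)-u$. For $u\ge-1$ we have $\phi(u)\le u^2$. For $u\ge0$ we also have $\phi'(u)=\log(1+u)\le3u^{1/3}$. Hence $\phi(u)\le3|u|^\nu$ for all $u\ge-1$.

Take any vector $f\ge0$ with $\|f\|_\nu=\delta^{1/\nu}/6$. Put $u_i=f_i-\tau(f)\ge-1$ and $\lambda_i=(1+u_i)/N$. Then $\lambda$ is a probability vector, $\|u\|_\nu\le\delta^{1/\nu}/3$, and
\[
\log N-\mathbf H(\lambda)=\tau(\phi(u))\le3\|u\|_\nu^\nu\le\delta\le\Delta .
\]
So $\lambda\in\Lambda_s$. The uniform vector gives $|\tau(x)|\le L$. Since $\sum_i\lambda_ix_i=(1-\tau(f))\tau(x)+\tau(fx)$, we obtain $|\tau(fx)|\le2L$. By H\"older duality, the positive and negative parts of $x$ each have norm at most $12L\delta^{-1/\nu}$ in the exponent conjugate to $\nu$.
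\end{proof}

\begin{lemma}[Expectations in high-entropy states]\label{lem:ent}
Let $\rho$ be a state on $\mathbb C^N$ with entropy at least $s$, and let $X$ be Hermitian. Then
\[
|\Tr(\rho X)-\tau(X)|\le2\sqrt\delta\,\|X\|_2+2\delta\|X\|.
\]
\end{lemma}

\begin{proof}
The cases $\Delta\ge1$, $\Delta=0$ and $X=0$ are immediate. The Gibbs variational principle gives
\begin{equation}\label{eq:gibbs}
t\Tr(\rho X)\le\Delta+\log\tau(e^{tX}).
\end{equation}
For $0<t\le1/\|X\|$, the logarithm is at most $t\tau(X)+t^2\|X\|_2^2$. Take $t=\min\{\sqrt\Delta/\|X\|_2,\,1/\|X\|\}$, and apply the result to $X$ and $-X$.
\end{proof}

\begin{lemma}[Median of means, cf.~\cite{lm}]\label{lem:mom}
Let $\hat Y$ be a random $D\times D$ matrix with mean $Y$, and suppose $\E|\bra u\hat Y\ket v|^2\le\sigma^2$ for all unit vectors $u,v$. Given $\sigma$ and $\theta>0$, one can use $O(D(1+\sigma^2/\theta^2))$ independent samples to find $\tilde Y$ with $\|\tilde Y-Y\|\le\theta$, with probability at least $1-e^{-5D}$.
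\end{lemma}

\begin{proof}
The unit sphere of $\mathbb C^D$ has a $\frac14$-net with at most $9^{2D}$ points. Every matrix $Z$ satisfies $\|Z\|\le2\max\operatorname{Re}\bra uZ\ket v$, where $u,v$ range over the net. Take $CD$ batches of $\lceil64\sigma^2/\theta^2\rceil$ samples. By Chebyshev's inequality, a batch mean of $\operatorname{Re}\bra u\hat Y\ket v$ is accurate to $\theta/4$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, the medians of the batch means are accurate to $\theta/4$ for all pairs in the net, except with probability $e^{-5D}$. Output any matrix that agrees with all these medians to within $\theta/4$.
\end{proof}

\begin{lemma}[Linear Bernoulli factory~\cite{huber}]\label{lem:huber}
Let $L>1$ and $0<\eta<1$. There is a procedure that takes independent Bernoulli$(p)$ variables, for any unknown $p$ with $Lp\le1-\eta$, and outputs an exact Bernoulli$(Lp)$ variable. It uses $O(L/\eta)$ inputs in expectation.
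\end{lemma}

Below, a \emph{coin} is a random variable with values $\pm1$. The power series step in the next proof follows~\cite{np}.

\begin{lemma}[Exact amplification of a bias]\label{lem:amp}
Let $K\ge1$ be an integer. From independent coins with unknown mean $\beta$, where $K|\beta|\le1/10$, one can generate a coin with mean exactly $K\beta/4$, using $O(K^2)$ coins in expectation.
\end{lemma}

\begin{proof}
Add up coins until the sum reaches $\pm K$. By the gambler's ruin formulas, the final sign has mean $m=\tanh(K\artanh\beta)$, so $|m|\le K|\beta|\le1/10$. The expected duration is $Km/\beta\le K^2$, and it equals $K^2$ if $\beta=0$.

Let $p=(1+m)/2$. Two applications of Lemma~\ref{lem:huber}, with $\eta=1/5$, produce an event of probability $\frac32(1-\frac43(1-p))=(1+2m)/2$. This gives a coin with mean $2m$ at expected cost $O(K^2)$.

Write $F(z)=K\tanh(K^{-1}\artanh z)=\sum_{j\ge1}F_jz^j$. The coefficients are real, and $F(m)=K\beta$. For complex $|z|\le3/4$ we have $|\artanh z|<1$. Also $|\tanh\zeta|\le\tan|\zeta|\le2|\zeta|$ for $|\zeta|\le1$. So $F$ is analytic with $|F|\le2$ on $|z|\le3/4$. Cauchy's estimate gives $|F_j|2^{-j}\le2(2/3)^j$, and these bounds sum to $4$.

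With probability $|F_j|2^{-j}/4$, output $\operatorname{sign}(F_j)$ times a product of $j$ independent coins of mean $2m$. With the remaining probability, output a fair coin. The result has mean $F(m)/4$, and the expected value of $j$ is $O(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pair}}\label{app:pair}

\noindent\textbf{Step 1: Linear constraints.}
The Haar average of~\eqref{eq:me} is $1$. So the minimum of $\langle A\otimes B\rangle_\psi$ on $\bH_s$ is at most $1$, and the maximum is at least $1$. Privacy places all values in $[e^{-\eps},e^\eps]$, hence within $2\eps$ of $1$.

Let $a_1\ge\dots\ge a_N$ and $b_1\ge\dots\ge b_N$ be the eigenvalues of $a$ and $b$, with orthonormal eigenvectors $\ket{i_A}$ and $\ket{i_B}$. Both lists sum to zero. For $\lambda\in\Lambda_s$ and a permutation $\pi$, the state $\sum_i\sqrt{\lambda_i}\ket{i_A}\ket{\pi(i)_B}$ is in $\bH_s$. Thus
\[
\Bigl|\sum_i\lambda_i\bigl(a_i+b_{\pi(i)}+a_ib_{\pi(i)}\bigr)\Bigr|\le2\eps .
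\]
Averaging over $\pi$ leaves only the first term, and the two parties play symmetric roles. Since $\Lambda_s$ is invariant under permutations, for all $\lambda\in\Lambda_s$ and all $\pi$ we get
\begin{equation}\label{eq:lin}
\Bigl|\sum_i\lambda_ia_i\Bigr|\le2\eps,\quad
\Bigl|\sum_i\lambda_ib_i\Bigr|\le2\eps,\quad
\Bigl|\sum_i\lambda_ia_ib_{\pi(i)}\Bigr|\le6\eps,\quad
\Bigl|\frac1N\sum_ia_ib_{\pi(i)}\Bigr|\le2\eps .
\end{equation}
Mix the uniform vector with a point mass at $i$, giving weight $\gamma$ to the point mass. By concavity, the mixture has entropy at least $(1-\gamma)\log N=s$. So $\gamma|a_i|,\gamma|b_i|\le2\eps$, which is (i).

\medskip\noindent\textbf{Step 2: An $L^1$ bound for products.}
Fix $\pi$ and put $g_i=a_ib_{\pi(i)}$. We claim that
\begin{equation}\label{eq:l1}
\|g\|_1\le32\eps .
\end{equation}
Let $\tilde a_i=|a_i-a_{N+1-i}|$ and $\tilde b_i=|b_i-b_{N+1-i}|$. The two differences have the same sign, so the last bound in~\eqref{eq:lin} gives
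\[
\frac1N\sum_i\tilde a_i\tilde b_i=\frac2N\sum_ia_i(b_i-b_{N+1-i})\le8\eps .
\]
Both $\tilde a_i$ and $\tilde b_i$ are nondecreasing functions of $|i-(N+1)/2|$. By the rearrangement inequality, $\frac1N\sum_i\tilde a_i\tilde b_{\pi'(i)}\le8\eps$ for every permutation $\pi'$. Averaging over $\pi'$ gives $\tau(\tilde a)\tau(\tilde b)\le8\eps$.

A median $m$ of the $a_i$ lies between $a_i$ and $a_{N+1-i}$, so $|a_i-m|\le\tilde a_i$. As $\tau(a)=0$, this also gives $|m|\le\tau(\tilde a)$. Hence $|a_i|\le\tilde a_i+\tau(\tilde a)$, and likewise for $b$. Multiplying these bounds yields four terms, each with average at most $8\eps$. This proves~\eqref{eq:l1}.

\medskip\noindent\textbf{Step 3: Quadratic bounds.}
Choose $\pi$ so that $|a_i|$ and $|b_{\pi(i)}|$ are in the same order. By von Neumann's trace inequality,
\[
\|aUb^T\|_2^2=\tau\bigl(a^2U(b^T)^2U^\dg\bigr)\le\|g\|_2^2 .
\]
If $\delta>0$, Lemma~\ref{lem:dual} and~\eqref{eq:lin} give
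\begin{equation}\label{eq:mom}
\|a\|_2,\|b\|_2,\|g\|_2\le C\eps\delta^{-1/2},\qquad \|a\|_4,\|b\|_4\le C\eps\delta^{-3/4}.
\end{equation}
For $\delta=0$ these bounds are vacuous. Let $\kappa=\min\{\eps,\eps^2/\delta\}$, so that $W=\kappa^2/q$. Combining~\eqref{eq:mom} with $\|g\|_2\le\|a\|_4\|b\|_4$ gives $\|g\|_2^2\le C\kappa^2/\delta$. Combining~\eqref{eq:l1} and~\eqref{eq:mom} with $\|g\|_1\le\|a\|_2\|b\|_2$ gives $\|g\|_1\le C\kappa$, so $\|g\|_2^2\le N\|g\|_1^2\le CN\kappa^2$. Since $\min\{N,1/\delta\}\le2/q$, part (ii) follows.

Averaging (ii) over Haar measure gives $\|a\|_2^2\|b\|_2^2\le CW\le C\eps^2/q$. By~\eqref{eq:mom}, this product is also at most $C\eps^4/\delta^2$. This proves (iii). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\textbf{Step 1: A prior on maximally entangled states.}
Let $d=N^2-1\ge3$. Let $T_1,\dots,T_d$ be a basis of the traceless Hermitian matrices with $\tau(T_iT_j)=\mathbf 1[i=j]$. Put $\eta=400\alpha$. Draw a standard Gaussian $z\in\mathbb R^d$ and an independent Haar unitary $U_0$, and run the protocol on $\psi_{U(z)}$, where
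\[
X(z)=\frac{\eta}{\sqrt d}\sum_jz_jT_j,\qquad U(z)=U_0e^{iX(z)} .
\]
The matrix $N^{-1/2}\sum_jz_jT_j$ is the traceless part of a GUE matrix with entries of unit variance, so its expected norm is $O(\sqrt N)$. Thus $\E\|X(z)\|\le C\eta$. By Markov's inequality, if $\alpha_0$ is small enough, then $z$ lies in the compact set $\mathcal G=\{z:\|X(z)\|\le1/2\}$ with probability at least $0.99$.

For $z,z'\in\mathcal G$, write $X=X(z)$, $X'=X(z')$ and $Z=e^{-iX}e^{iX'}$. Then
\[
Z-I=\int_0^1e^{-itX}\,i(X'-X)\,e^{itX'}\,dt .
\]
The integrand differs from $i(X'-X)$ by at most $t\|X'-X\|_2$ in the norm $\|\cdot\|_2$. Projecting onto traceless matrices gives
\begin{equation}\label{eq:lip}
\dist(\psi_{U(z)},\psi_{U(z')})=\|Z-\tau(Z)I\|_2\ge\frac12\|X'-X\|_2=\frac{\eta\,|z-z'|}{2\sqrt d},
\end{equation}
where $|\cdot|$ is the Euclidean norm.

\medskip\noindent\textbf{Step 2: Learning requires Fisher information.}
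Include all internal randomness of the protocol in its seed. Given $U_0$ and the output $\hat\psi$, let $\hat z\in\mathcal G$ minimize $\dist(\hat\psi,\psi_{U(\hat z)})$. Let $\hat u$ be a unit vector with $\hat z=|\hat z|\hat u$.

With probability at least $0.89$, the protocol succeeds and $z\in\mathcal G$. Then~\eqref{eq:lip} gives $|\hat z-z|\le\sqrt d/100$, so $\hat u\cdot z\ge|z|-\sqrt d/50$. Otherwise $\hat u\cdot z\ge-|z|$. The Gaussian Poincar\'e inequality gives $\E|z|\ge\sqrt{d-1}$. By Cauchy--Schwarz on the failure event,
\[
\E[\hat u\cdot z]\ge\sqrt{d-1}-\sqrt d/50-2\sqrt{0.11\,d}\ge\sqrt d/10 .
\]
Conditional on the seed and $U_0$, there are finitely many transcripts $\omega$, and $\hat u$ is a function of $\omega$. Their probabilities $p_z(\omega)$ are positive and smooth in $z$, with bounded gradients. Gaussian integration by parts gives $\E[\hat u\cdot z]=\E[\hat u\cdot\nabla\log p_z(\omega)]$. Hence
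\begin{equation}\label{eq:fisher}
\E|\nabla\log p_z(\omega)|^2\ge d/100 .
\end{equation}

\medskip\noindent\textbf{Step 3: Privacy limits Fisher information.}
Given the past, an outcome on copy $t$ has probability $\mu_t(x,y)f(z)$, where $f(z)=1+\tau(aUb^TU^\dg)$, $U=U(z)$, and $(I+a,I+b)$ is the private pair of that outcome. Theorem~\ref{thm:pair} gives $f\ge e^{-1}$.

Along a unit direction in $\mathbb R^d$, Duhamel's formula gives $\|\dot U\|_2\le\eta/\sqrt d$. Also $\dot f=2\operatorname{Re}\tau(aUb^T\dot U^\dg)$. Therefore $|\nabla f|^2\le4\eta^2\|aUb^T\|_2^2/d$. Given $z$, $U_0$ and the seed, the scores $\nabla f/f$ of successive copies are martingale differences. For a protocol with $n$ copies, it follows that
\begin{equation}\label{eq:sum}
\E|\nabla\log p_z(\omega)|^2=\sum_{t=1}^n\E\sum_{x,y}\mu_t(x,y)\frac{|\nabla f|^2}{f}
\le\frac{4e\eta^2}{d}\sum_{t=1}^n\E\sum_{x,y}\mu_t(x,y)\|aUb^T\|_2^2 .
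\end{equation}
By Theorem~\ref{thm:pair}(ii), this is at most $Cn\alpha^2W/d$. With~\eqref{eq:fisher}, we get $n=\Omega(d^2/(W\alpha^2))$.

For a non-adaptive protocol, $U$ is Haar distributed and independent of the selected mechanisms and measurements. We may then replace $\|aUb^T\|_2^2$ in~\eqref{eq:sum} by its average $\|a\|_2^2\|b\|_2^2$. Theorem~\ref{thm:pair}(iii) gives $n=\Omega(d^2/(V\alpha^2))$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\noindent\textbf{Step 1: A family of private mechanisms.}
Let $\cU$ consist of the $N^2$ Weyl (shift and clock) unitaries, each multiplied by $1,i,-1,-i$. A uniform $G\in\cU$ has the same law as $iG$. Since the Weyl unitaries form an orthogonal basis, every matrix $M$ satisfies
\begin{equation}\label{eq:weyl}
\E[\Tr(MG^\dg)G]=M/N,\qquad \E[GMG^\dg]=\tau(M)I .
\end{equation}
For independent uniform $G,H\in\cU$, the same identities hold for $G\otimes H$ in dimension $N^2$.

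Let $P$ be a projector on the first system. Let $Q_1,\dots,Q_h$ be mutually orthogonal projectors on the second system, each of rank at most $k$, with $hq\le2$. Put $Q=\sum_jQ_j$. For $r,w>0$, define
\[
A_G=I+r(GP+PG^\dg),\qquad B_{j,H}=I+w(R_{j,H}-\bar R),\qquad R_{j,H}=(I+H)Q_j(I+H)^\dg .
\]
Here $G$ ranges over $\cU$ and $j$ over $\{1,\dots,h\}$. The unitary $H$ ranges over $\cU$ (\emph{Weyl mode}) or over $\{I,-I\}$ (\emph{sign mode}). The operator $\bar R$ is the uniform average of the $R_{j,H}$. It equals $(Q+\tau(Q)I)/h$ in Weyl mode and $2Q/h$ in sign mode, so $\bar R\preceq2I/h$.

With $c=10^{-3}$, we require
\begin{equation}\label{eq:adm}
\tau(P)\ge\delta,\qquad r\le c,\qquad w\le ch,\qquad
\max\bigl\{r\sqrt{\delta\,\tau(P)},\ w\sqrt{\delta q},\ rwq\bigr\}\le c\eps .
\end{equation}
Both families are then positive and average to $I$. Dividing each by its number of indices gives a POVM. The two local channels perform these POVMs and output the classical labels $G$ and $(j,H)$.

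Let $\rho$ be any state whose marginals $\rho_A,\rho_B$ have entropy at least $s$. Write $a=A_G-I$ and $b=B_{j,H}-I$; these need not be traceless. We have $\|a\|\le2r$ and $\|a\|_2\le2r\sqrt{\tau(P)}$. Each $R=R_{j,H}$ has rank at most $k$ and satisfies $0\preceq R\preceq4I$. Since $\delta\le q$, Lemma~\ref{lem:ent} gives
\[
|\Tr(\rho_Aa)-\tau(a)|\le8r\sqrt{\delta\,\tau(P)},\qquad
|\Tr(\rho_BR)-\tau(R)|\le16\sqrt{\delta q},\qquad \Tr(\rho_BR)\le20q .
\]
By averaging, the last two bounds also hold for $\bar R$. Moreover,
\[
|\Tr(\rho(a\otimes b))|\le w\|a\|\Tr\bigl(\rho_B(R+\bar R)\bigr)\le80rwq .
\]
So $\Tr(\rho(A_G\otimes B_{j,H}))$ is within $120c\eps=0.12\eps$ of $1+\tau(a)+\tau(b)$. The latter number does not depend on $\rho$, and it is within $2r+4wq\le0.01$ of $1$.

Every likelihood ratio between two such states is therefore at most $(0.99+0.12\eps)/(0.99-0.12\eps)\le e^\eps$. Measuring a classical output is post-processing, so the privacy claims hold whenever~\eqref{eq:adm} does. We have also shown that the outcome $(G,j,H)$ has density at most $2$ relative to the uniform distribution.

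\medskip\noindent\textbf{Step 2: Unbiased estimators.}
Let the input be $\psi\in\bH_s$. In Weyl mode, set
\[
\hat Y=\frac{hN^2}{rw}\,GP\otimes HQ_j .
\]
Its mean is the uniform average of $\langle A_G\otimes B_{j,H}\rangle_\psi\hat Y$. By invariance under $G\mapsto iG$ and $H\mapsto iH$, only the term $rw\,PG^\dg\otimes Q_jH^\dg$ of $A_G\otimes B_{j,H}$ contributes. By~\eqref{eq:weyl} and the density bound, for all unit vectors $u,v$,
\begin{equation}\label{eq:Y}
\E\hat Y=\psi(P\otimes Q),\qquad
\E|\bra u\hat Y\ket v|^2\le\frac{2h^2N^4}{r^2w^2}\cdot\frac1h\sum_j\frac{\bra vP\otimes Q_j\ket v}{N^2}\le\frac{2hN^2}{r^2w^2}.
\end{equation}

Suppose $\langle P\otimes Q\rangle_\psi\ge\varphi$ for a known $\varphi>0$. Then $\|\psi(P\otimes Q)\|\ge\sqrt\varphi$. Apply Lemma~\ref{lem:mom} with $D=N^2$ and $\theta=\alpha\sqrt\varphi/2$, and let $\ket{\hat\psi}$ be a top left singular vector of $\tilde Y$. When the lemma succeeds, $\|(I-\psi)\tilde Y\|\le\theta$ and $\|\tilde Y\|\ge\sqrt\varphi-\theta$. Hence $\dist(\hat\psi,\psi)\le\theta/(\sqrt\varphi-\theta)\le\alpha$. The number of copies used is
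\begin{equation}\label{eq:cost}
O\Bigl(N^2+\frac{hN^4}{r^2w^2\varphi\,\alpha^2}\Bigr).
\end{equation}
The term $N^2$ is absorbed in the bounds below, because $V\le W\le N$.

In sign mode, take $P=I$ and write $H=\xi I$, so that $R_{j,H}=2(1+\xi)Q_j$. For $1\le l\le h$, set
\[
M_l=\Tr_B[\psi(I\otimes Q_l)],\qquad \hat M_l=\frac{hN}{2rw}\,\mathbf 1[j=l]\,\xi\,G .
\]
Now only the term $2rw\xi\,G^\dg\otimes Q_j$ contributes to the mean, and the same computation gives
\begin{equation}\label{eq:M}
\E\hat M_l=M_l,\qquad \E|\bra u\hat M_l\ket v|^2\le\frac{hN}{r^2w^2}.
\end{equation}

\medskip\noindent\textbf{Step 3: The non-adaptive protocol.}
Use Weyl mode with $P=Q=I$ and $h=\lceil N/k\rceil$. Then $1\le hq\le2$ and $\varphi=1$. By~\eqref{eq:cost}, it suffices to satisfy~\eqref{eq:adm} with $r^2w^2q=c^4V$.

\paragraph{Case 3.1: $\delta\le\eps\sqrt q$.}
Here $V=W=\eps^2/q$. Take $r=c\max\{\eps,\sqrt{\delta/q}\}$ and $w=c^2\eps/(rq)$. Then $r\le c$, $w\le c/q\le ch$ and $rwq=c^2\eps$. Also
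\[
r\sqrt\delta=c\max\{\eps\sqrt\delta,\ \delta/\sqrt q\}\le c\eps,\qquad
w\sqrt{\delta q}=c^2\eps\sqrt{\delta/q}\,/r\le c\eps .
\]
This proves both (i) and (ii) in this case.

\paragraph{Case 3.2: $\delta>\eps\sqrt q$.}
Here $V=\eps^4/\delta^2$. Put $m=\max\{1,\eps/\delta\}$ and $p=V/W=qm^2$, so that $\delta\le q\le p\le1$. For later use, consider any $P$ and $h$ with $\tau(P)\ge p$ and $p\le hq\le2$. Take
\begin{equation}\label{eq:par}
r=\frac{c\eps}{\sqrt{\delta\,\tau(P)}},\qquad w=\frac{c\eps}{\sqrt{\delta q}},\qquad\text{so that}\qquad r^2w^2=\frac{c^4V}{q\,\tau(P)}.
\end{equation}
Then~\eqref{eq:adm} holds, because
\[
r\le\frac{c\eps}{m\delta}\le c,\qquad w\le\frac{c\eps}{\delta}\le cm^2\le ch,\qquad rwq\le\frac{c^2\eps^2}{m\delta}\le c\eps .
\]
The choice $P=Q=I$ completes the proof of (i).

\medskip\noindent\textbf{Step 4: One round of feedback.}
It remains to prove (ii) in Case 3.2. If $p>1/65$, then $V\asymp W$ and (i) suffices. Otherwise let $h=\lceil64p/q\rceil$ and $p'=hq$. Then $64p\le p'\le65p\le1$. Fix mutually orthogonal projectors $Q_1,\dots,Q_h$ of rank exactly $k$. Since $\delta\le p'/64$, Lemma~\ref{lem:ent} gives
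\[
\sum_l\Tr M_l=\langle I\otimes Q\rangle_\psi\ge p'-2\sqrt{\delta p'}-2\delta\ge p'/2 .
\]

\emph{First stage.} Use sign mode with $P=I$ and parameters~\eqref{eq:par}. The second moment bound in~\eqref{eq:M} equals $p'N/(c^4V)=O(N/W)$. By Lemma~\ref{lem:mom}, one set of $O(N^4/W)$ copies yields estimates with $\|\tilde M_l-M_l\|\le1/(8N)$ for all $l$, except with probability $Ne^{-5N}$. We may take the estimates to be Hermitian.

Let $P_l$ project onto $k$ top eigenvectors of $\tilde M_l$. Because $\psi$ is pure, $M_l$ is positive semidefinite of rank at most $k$. Comparing $P_l$ with a rank-$k$ projector whose range contains that of $M_l$ gives
\[
\Tr(P_lM_l)\ge\Tr M_l-\frac{2k}{8N}=\Tr M_l-\frac q4 .
\]
Let $P$ be a projector of rank $hk$ whose range contains the ranges of all the $P_l$. If the first stage succeeded, then
\[
\langle P\otimes Q\rangle_\psi=\sum_l\Tr(PM_l)\ge\sum_l\Tr(P_lM_l)\ge p'/4 .
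\]

\emph{Second stage.} Use Weyl mode with this $P$ and parameters~\eqref{eq:par}. Since $\tau(P)=p'\ge p$, the mechanism is private whether or not the first stage succeeded. With $\varphi=p'/4$, the cost~\eqref{eq:cost} is $O(p'N^4/(V\alpha^2))=O(N^4/(W\alpha^2))$. The total failure probability is at most $Ne^{-5N}+e^{-5N^2}<0.1$. \qed

\section{Proof of Theorem~\ref{thm:sim}}\label{app:sim}

It suffices to simulate one outcome, given the seed and the simulated past, with $O(\gamma^{-4})$ fresh copies in expectation. We use rejection sampling on~\eqref{eq:law}. Draw a candidate $(x,y)$ from $\mu$. Let $(I+a,I+b)$ be its private pair, and put $f=\langle(I+a)\otimes(I+b)\rangle_\psi$. The operators $a,b$ are known to the simulator, while $f\in[e^{-1},e]$ is not.

Let $t=\gamma/10$. By Theorem~\ref{thm:pair}(i), $\|ta\|,\|tb\|\le\eps/5$. The parties measure the binary POVMs $\frac12(I\pm ta)$ and $\frac12(I\pm tb)$ and report the signs $\xi$ and $\zeta$. This product mechanism is $\eps$-private on all states, since
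\[
\Bigl(\frac{1+\eps/5}{1-\eps/5}\Bigr)^2\le e^\eps .
\]
The variable $(t\xi+t\zeta+\xi\zeta)/3$ lies in $[-1,1]$ and has mean $\beta=t^2(f-1)/3$. Unbiased rounding turns it into a coin with mean $\beta$, at the cost of one copy.

Let $K=\lfloor1/(10t^2)\rfloor\ge10$. Then $K|\beta|\le1/10$. Lemma~\ref{lem:amp} produces a coin with mean $c_*(f-1)$, where $c_*=Kt^2/12\in[1/132,1/120]$. Its expected cost is $O(K^2)=O(\gamma^{-4})$ copies.

This coin equals $-1$ with probability $(1+c_*-c_*f)/2$. Apply Lemma~\ref{lem:huber} with $L=2/(1+c_*)$ to obtain an event of probability
\[
1-\frac{c_*f}{1+c_*}\le1-\frac1{133e}.
\]
This uses $O(1)$ such coins in expectation. Accept the candidate if the event does not occur, and otherwise draw a new candidate.

The acceptance probability is exactly proportional to $f$, so the accepted outcome has law~\eqref{eq:law}. Since $f$ has mean $1$ under $\mu$, each trial accepts with probability $c_*/(1+c_*)\ge1/133$. The expected number of copies is therefore $O(\gamma^{-4})$. \qed

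\section{Proofs of Propositions~\ref{prop:sym} and~\ref{prop:test}}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
Let $(A,B)=(I+a,I+b)$ belong to an outcome. Definition~\ref{def:eclm} allows the adversary to use the same POVM on both outputs. Since $\cE_A=\cE_B$, the pairs $(A,A)$ and $(B,B)$ are also private. The last bound in~\eqref{eq:lin}, with $\pi$ the identity, gives $\|a\|_2^2,\|b\|_2^2\le2\eps$. The non-adaptive argument of Appendix~\ref{app:lower} now applies with $4\eps^2$ in place of $CV$. At $s=\log N$ we have $V=N\eps^2$, which gives the comparison with the optimum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Let $Z=\ket1\!\bra1-\ket2\!\bra2$ and $r=\eps/(30\gamma)\le1/30$. Both parties measure $\frac12(I\pm rZ)$ and report the sign. Apply~\eqref{eq:gibbs} with $X=Z^2$ and $t=\log N$. Each marginal $\rho$ of a state in $\bH_s$ satisfies
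\[
\Tr(\rho Z^2)\le\frac{\Delta+\log3}{\log N}\le3\gamma .
\]
So the expectations of $Z\otimes I$, $I\otimes Z$ and $Z\otimes Z$ are each at most $3\gamma$ in absolute value. Every outcome probability lies between $(1-0.3\eps)/4$ and $(1+0.3\eps)/4$, and the mechanism is $\eps$-private on $\bH_s$. The product of the two signs has mean $2r^2/N$ on $\psi_I$ and $-2r^2/N$ on $\psi_S$. By Chebyshev's inequality, $O(N^2/r^4)=O(\gamma^4N^2/\eps^4)$ copies suffice.

In an $(\eps,0)$-protocol, Theorem~\ref{thm:pair}(i) gives $\|a\|,\|b\|\le2\eps$ for every outcome. The values of~\eqref{eq:me} on the two states differ by
\[
|\tau(a(b^T-Sb^TS))|\le2\|a\|\,\|b\|\,\|I-S\|_1\le16\eps^2/N,
\]
and both are at least $e^{-1}$. Given the past, the $\chi^2$ divergence of the next outcome, and hence its relative entropy, is $O(\eps^4/N^2)$.

Suppose the protocol uses at most $n$ copies in expectation on both states. Stop it after $\lfloor10n\rfloor$ copies. By Markov's inequality, its error is then at most $0.2$. The chain rule and Pinsker's inequality give $n=\Omega(N^2/\eps^4)$.
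\end{proof}

\end{document}
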